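# Online Influence Maximization under Independent Cascade Model with Imperfect Linear Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online influence maximization when a linear feature model predicts the activation probabilities only on average. Existing regret bounds for this problem require the linear model to be exact. The standard sensitivity bound turns an error $\rho$ per edge into a loss of $\rho L|\mathcal E|$ per round on a network with $L$ nodes and $|\mathcal E|$ edges. We show that independent, unbiased errors are far cheaper. On every directed graph and for every seed budget, knowing all the errors raises the expected optimal spread $F^*$ by only a $\tilde O(\sqrt\rho)$ fraction. We then give a polynomial-time algorithm that uses $d$ features and a standard offline oracle, and has scaled regret $\tilde O\big(d^{3/2}(\sqrt{LF^*n}+\sqrt\rho\,F^*n)\big)$ over $n$ rounds. It needs no knowledge of the error distributions beyond $\rho$. For Beta-distributed probabilities, we remove $d$ from the second term. Lower bounds show that the rate $\sqrt\rho$ is optimal, that unbiasedness is necessary, and that `IMLinUCB` can lose a constant fraction of the spread however small $\rho$ is.

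## 1 Introduction

A marketer who gives a product to a few users of a social network hopes that they will pass it on. *Influence maximization* (IM) asks which $K$ users, called *source nodes*, reach the most people in expectation [13]. In the *independent cascade* (IC) model, each edge transmits independently with its own *activation probability*. These probabilities are usually unknown, and can be learned from the edges that successive campaigns touch [6, 21].

A network has far more edges than a marketer has campaigns. Wen, Kveton, Valko and Vaswani [22] therefore proposed *linear generalization*, in which each probability is within $\rho$ of a linear function of $d$ edge features. They analyzed their algorithm, `IMLinUCB`, only for $\rho=0$, and the sharper analysis of Liu *et al.* [15] makes the same assumption. Yet the Facebook experiment in [22] draws the probabilities independently from $U(0,0.1)$, so features can predict nothing beyond their mean. Generalization helped nonetheless. This raises the question of when an inaccurate model can be trusted on a large network.

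There are two challenges. First, cascades amplify errors. Near a phase transition, tiny perturbations change the spread by orders of magnitude [10]. Second, the errors are permanent. They do not average out when an edge is observed repeatedly, and the optimal source set is chosen to exploit them.

We address both challenges for errors that are independent and unbiased, and make four contributions. First, we prove that the optimal spread is stable under such errors, with no condition on the topology, the depth of cascades or the budget (Theorem 1). Second, we propose `IMRelUCB` and bound its regret for arbitrary unknown error distributions (Theorem 2). The fraction of the spread lost to the errors depends on the network size only through logarithms. To our knowledge, this is the first such guarantee. Third, for Beta-distributed probabilities, we make this fraction independent of $d$ (Theorem 3). Finally, we prove lower bounds on the rate, on biased errors and on `IMLinUCB` (Theorem 4).

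## 2 Influence Maximization under Independent Cascade Model

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph with $L\ge2$ nodes and $1\le|\mathcal E|\le L^2$ edges. For $\mathbf w\in\{0,1\}^{\mathcal E}$, an edge is *live* if $\mathbf w(e)=1$. A node is *influenced* if it can be reached from $S\subseteq\mathcal V$ along live edges, and $f(S,\mathbf w)$ is the number of such nodes.

For $w\in[0,1]^{\mathcal E}$, let $\mathbb E_w$ denote expectation over independent $\mathbf w(e)\sim\mathrm{Bern}(w(e))$. Put
$$f(S,w)=\mathbb E_wf(S,\mathbf w),\qquad \mathrm{OPT}(w)=\max_{|S|=K}f(S,w).$$
The function $f$ is multilinear and nondecreasing in $w$, and we write $\partial_e$ for the derivative in $w(e)$. It is monotone and submodular in $S$ [13], so
$$f(S,w)\le\max\{1,|S|/K\}\,\mathrm{OPT}(w).\tag{1}$$

An $(\alpha,\gamma)$-approximation `ORACLE` maps $w$ to a possibly random set $S$ of size $K$ such that $f(S,w)\ge\gamma\,\mathrm{OPT}(w)$ with probability at least $\alpha$. Hence $\mathbb Ef(S,w)\ge\alpha\gamma\,\mathrm{OPT}(w)$.

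## 3 Influence Maximization Semi-Bandit

### 3.1 Protocol

The true probabilities $\bar w$ are unknown and stay fixed for $n$ rounds. In round $t$, the agent picks a set $S_t$ of size $K$, and the environment draws $\mathbf w_t$ from $\bar w$. The agent earns $f(S_t,\mathbf w_t)$ and sees $\mathbf w_t(e)$ for every edge that starts at an influenced node.

### 3.2 Imperfect linear generalization

Each edge has a known feature vector $x_e\in\mathbb R^d$ with $\|x_e\|_2\le1$. The model's prediction is $\mu(e)=x_e^\top\theta^*$, where $\theta^*$ is unknown and $\|\theta^*\|_2\le D$ for a known $D\ge1$. We call $\bar w(e)-\mu(e)$ the *residual* of $e$.

**Assumption 1.** *The probabilities $\bar w(e)\in[0,1]$ are drawn once, independently, with $\mathbb E\bar w(e)=\mu(e)$ and $|\bar w(e)-\mu(e)|\le\rho$.*

The distributions may differ across edges and are unknown to the agent. If all probabilities are at most $p$, then $\rho=p$ is valid, so residuals may be as large as the probabilities themselves. With a constant feature, the Facebook experiment of [22] satisfies the assumption with $\rho=0.05$.

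### 3.3 `IMRelUCB` algorithm

The algorithm weights each observation by its effect on the cascade in which it occurred. Fix $S$, a weight function $U$ and a realization $\mathbf w$. List the observed edges $e_1,\dots,e_m$ in breadth-first order, so that each edge is determined by the outcomes of the earlier ones. Let $U^k$ be $U$ with the weights of $e_1,\dots,e_k$ replaced by their outcomes. The *realized relevance* of $e_k$ is
$$r(e_k)=\partial_{e_k}f(S,U^{k-1}).\tag{2}$$

Let $C_0$ be a sufficiently large universal integer, and set
$$\ell=\lceil\log(2ndLD)\rceil,\quad J=9\ell,\quad\delta=\frac1{nL^3},\quad\beta=C_0d\ell^2,\quad\chi=C_0\sqrt{\rho\beta\ell^3},$$
$$\eta(V)=\Big[C_0\big(n\chi V+\sqrt{\beta nLV}+\beta^2L\big)\Big]^{-1}.$$

> **Algorithm 1: `IMRelUCB`**
>
> **Initialization:** $\mathbf M_0=\mathbf I/(4D^2)$ and $B_0=0$.
>
> **For** $t=1,\dots,n$:
>
> 1. Set $\bar\theta_{t-1}=\mathbf M_{t-1}^{-1}B_{t-1}$ and draw independent $z_1,\dots,z_J\sim\mathcal N(0,\mathbf M_{t-1}^{-1})$. Round these $J+1$ vectors to the lattice $(\delta^2/\sqrt d)\mathbb Z^d$, obtaining $\pi_t=(\tilde\theta,\tilde z_1,\dots,\tilde z_J)$. Set
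> $$b_t(e)=\max_j|x_e^\top\tilde z_j|+2\delta,\qquad U_t(e)=\mathrm{Proj}_{[0,1]}\big(x_e^\top\tilde\theta+b_t(e)\big).$$
> 2. Compute an estimate $\hat V_t\in[\mathrm{OPT}(U_t),2\,\mathrm{OPT}(U_t)]$ and set $\eta_t=\eta(\hat V_t)$.
> 3. Play $S_t=\texttt{ORACLE}(U_t)$ and observe the feedback.
> 4. For each observed edge, compute an estimate $\hat r_t(e)\in[0,L]$ within $\delta$ of its realized relevance $r_t(e)$ under $(S_t,U_t,\mathbf w_t)$. With $a_t(e)=\eta_t\hat r_t(e)/b_t(e)$ and sums over observed edges, set
> $$\mathbf M_t=\mathbf M_{t-1}+\sum_ea_t(e)x_ex_e^\top,\qquad B_t=B_{t-1}+\sum_ea_t(e)x_e\mathbf w_t(e).$$

The estimates require only simulation of the known weights $U_t$. Each $r_t(e)$ is the mean of a variable in $[0,L]$, and greedy selection yields $\hat V_t$ because $1-1/e>1/2$ [13]. We use enough samples that all estimates are accurate with probability at least $1-1/n$. Apart from one oracle call, a round then takes time polynomial in $L$, $d$, $n$ and $\log D$.

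### 3.4 Performance metrics

Let $F^*=\mathbb E\,\mathrm{OPT}(\bar w)$. We use the scaled regret of [22], averaged also over the residuals:
$$R^{\alpha\gamma}(n)=nF^*-\frac1{\alpha\gamma}\sum_{t=1}^n\mathbb Ef(S_t,\bar w).$$
The benchmark knows every realized probability. When $\alpha=\gamma=1$, we write $R(n)$.

## 4 Analysis

We first bound the value of knowing the residuals, and then the cost of learning in their presence. Throughout, $C$ denotes universal constants.

### 4.1 Stability of the optimal spread

**Theorem 1.** *Let Assumption 1 hold. Let $\kappa=1$ if $\mu(e)\le1/2$ for all $e$, and $\kappa=\log(2K)$ otherwise. If $\varepsilon=46\sqrt{\kappa\rho\log(2L)}\le1$, then*
$$\mathrm{OPT}(\mu)\le F^*\le e^{2\varepsilon}\,\mathrm{OPT}(\mu).$$
*Moreover, $\mathrm{OPT}(\bar w)\le e^{3\varepsilon}\,\mathrm{OPT}(\mu)$ with probability at least $1-(2L)^{-K}$.*

The theorem does not use the linear form of $\mu$. For example, take any random graph with independent edges, in which present edges transmit with probability $p$. If $p\log L$ is small, seeing the realized graph improves the optimum by only a factor $1+O(\sqrt{p\log L})$.

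The theorem cannot be proved by uniform convergence over source sets, because uniform convergence fails. Let $L/2$ nodes each have one edge to a hub that surely influences all remaining nodes. Draw these probabilities uniformly from $\{0,2/K\}$, where $1\ll K\ll L$. Although $\rho=1/K$, choosing $K$ nonzero edges raises the chance of reaching the hub from about $1-e^{-1}$ to about $1-e^{-2}$. The optimum is nevertheless stable, since the hub can itself be a source.

### 4.2 Regret guarantees

**Theorem 2.** *Under Assumption 1, `IMRelUCB` with an $(\alpha,\gamma)$-approximation oracle satisfies*
$$R^{\alpha\gamma}(n)\le\frac{C\,d^{3/2}}{\alpha\gamma}\Big(\ell^3\sqrt{LF^*n}+\ell^{9/2}\sqrt\rho\,F^*n\Big).$$

**Theorem 3.** *In place of Assumption 1, let $\bar w(e)\sim\mathrm{Beta}\big(\mu(e)/\rho,(1-\mu(e))/\rho\big)$ independently, with $\rho$ known and $\mu(e)\in(0,1)$. Then `IMRelUCB` with the modified features of Appendix C satisfies*
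$$R^{\alpha\gamma}(n)\le\frac{C\,d^{3/2}\ell^3}{\alpha\gamma}L\sqrt n+92\sqrt{\rho\log(2K)\log(2L)}\;F^*n.$$

Table 1 compares these bounds with earlier ones.

| Result | Residuals | $\alpha\gamma\,R^{\alpha\gamma}(n)$, up to logarithms |
|---|---|---|
| Wen *et al.* [22] | none | $dL\lvert\mathcal E\rvert\sqrt n$ |
| Liu *et al.* [15] | none | $dL\sqrt{\lvert\mathcal E\rvert n}$ |
| Theorem 2 | independent, unbiased | $d^{3/2}\big(\sqrt{LF^*n}+\sqrt\rho F^*n\big)$ |
| Theorem 3 | Beta | $d^{3/2}L\sqrt n+\sqrt\rho F^*n$ |

*Table 1: Regret with linear generalization on general graphs.*

**Dependence on the network:** Using only the size of the residuals, through $|f(S,w)-f(S,w')|\le L\|w-w'\|_1$, requires $\rho\ll1/|\mathcal E|$. Theorem 2 requires only $\rho\ll1/d^3$, up to logarithms. Since we may assume $d\le|\mathcal E|$, its first term is also no larger than the earlier bounds in Table 1.

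**Tightness:** By Theorem 4, a term of order $\sqrt{\rho\log L}\,F^*n$ is unavoidable when the network is much larger than the horizon. So Theorem 1 is tight up to a constant for $\mu\le1/2$, and the second term of Theorem 3 is tight up to $O(\sqrt{\log(2K)})$. We do not know whether any power of $d$ is needed in the second term of Theorem 2. For very long horizons, learning each edge separately [21] is preferable.

### 4.3 Proof sketch

For Theorem 1, we explore backward from each node. This bounds the weighted squared gradient of $f(S,\cdot)$ in terms of the spread times the largest gain from one extra source. A set that is sensitive to residuals can therefore be improved substantially by adding a source. At an optimum this gain is at most $\mathrm{OPT}/K$, which offsets the entropy $K\log L$ of the choice of $S$. We make this precise with a potential that sums high powers of $f$ over all sets and their extensions, and follow it along a diffusion that dominates the residuals.

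For Theorem 2, the regression noise is biased once $\bar w$ is fixed. Relevance weights ensure that forcing a few edges to be live or dead changes its expected size by only a small multiple of $\mathrm{OPT}(U_t)$. A similar potential shows that such statistics have nearly the same mean under $\bar w$ as under $\mu$. Since $U_t$ is described by $\tilde O(d)$ bits, this holds simultaneously for every weight function the algorithm might use. A determinant argument finishes the proof.

## 5 Lower Bounds on Stars and Paths

We report no experiments, and our constants are not optimized. Simple topologies already show the limits of the guarantees.

**Theorem 4.** *There is a universal $c_0>0$ such that the following hold whenever $k=1/\rho\ge2$ is an integer.*

*(a) Let $1/c_0\le\log m\le k/3$ and $n\le m^{c_0}$. On $mK$ disjoint stars with $k$ leaves each, there is an instance of Assumption 1 with $d=1$ and $\mu\le1/2$ such that*
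$$F^*\ge\big(1+c_0\sqrt{\rho\log m}\big)\mathrm{OPT}(\mu),\qquad R(n)\ge c_0\sqrt{\rho\log m}\;F^*n$$
*for every algorithm. The same holds in the Beta model on $mK$ disjoint edges.*

*(b) If residuals are bounded by $\rho$ but may be biased, then for every $n$ and every algorithm there is an instance with $d=K=1$ and $R(n)\ge F^*n/2$.*

*(c) There is an instance of Assumption 1 with $d=2$ and $K=1$ on which `IMLinUCB` has expected regret at least $F^*/10$ in every round $t>64c^2/\rho^2$. Here it uses an exact oracle and its parameters are $\sigma=1$ and any $c\ge1$.*

In (a), $\log m=\Theta(\log L)$ once $m\ge Kk$.

## 6 Related Work

The closest work is [22], whose protocol, regret measure and linear model we adopt. Liu *et al.* [15] sharpen its bound for exact models. Chen *et al.* [6] and Wang and Chen [21] learn every edge separately.

**Perturbed networks:** He and Kempe [10] and Chen *et al.* [5] study adversarial perturbations. He and Kempe also observe that independent noise can be absorbed into the probabilities, that is, $\mathbb Ef(S,\bar w)=f(S,\mu)$ for fixed $S$. Theorem 1 concerns a set chosen after the noise is drawn. Akbarpour *et al.* [2] study the value of network knowledge in particular random graph models. Sadeh *et al.* [17] and Spaeh *et al.* [19] prove concentration bounds for cascades that depend on the number of diffusion steps.

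**Misspecified bandits:** Lattimore *et al.* [14] treat worst-case errors in linear bandits. Zhu and Kveton [23] and Wan *et al.* [20] model arm-specific errors as random effects, and the hierarchical model of Theorem 3 follows that idea. These works do not treat diffusion on general graphs.

**Techniques:** Backward exploration comes from Borgs *et al.* [4]. Lemma 2 adapts the decision-tree arguments of O'Donnell and Servedio [16] and Schramm and Steif [18]. Lemma 3 is a form of global hypercontractivity [12], which we prove directly. The regression weights combine ideas from value-targeted regression [3] and uncertainty weighting [9]. Optimism from a few Gaussian samples appears in [11], and the determinant argument is standard [1].

# Appendix

## A Proof of Theorem 1

For smooth functions on $[0,1]^{\mathcal E}$, define
$$\mathcal A\Phi=\sum_ew(e)(1-w(e))\,\partial_e^2\Phi,\qquad\Gamma(h)=\sum_ew(e)(1-w(e))\,(\partial_eh)^2.$$
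If $h>0$ is multilinear, then
$$\mathcal Ah^q=q(q-1)h^{q-2}\Gamma(h),\tag{3}$$
and $h^q$ is convex in each coordinate for $q\ge1$ or $q\le0$.

We work either with $\Omega=[0,1]^{\mathcal E}$ and $\kappa=\log(2K)$ or, if $\mu\le1/2$, with $\Omega=[0,3/4]^{\mathcal E}$ and $\kappa=1$. The next two lemmas are proved in Sections A.2 and A.3.

**Lemma 1.** *Let Assumption 1 hold with $\rho\le1/16$. Let $\Phi\ge0$ be smooth and convex in each coordinate, with $\mathcal A\Phi\le c\Phi$ on $\Omega$ for some $c\ge0$. Then $\mathbb E\Phi(\bar w)\le e^{16c\rho}\Phi(\mu)$.*

**Lemma 2.** *Fix $S$ and $w\in\Omega$. Put $f=f(S,w)$ and $G=\max_yf(S\cup\{y\},w)-f$. Then $\Gamma(f(S,\cdot))(w)\le8\kappa f\,(G+f/K)$.*

### A.1 Main argument

By multilinearity, $\mathbb Ef(S,\bar w)=f(S,\mu)$, so $F^*\ge\mathrm{OPT}(\mu)$.

For the upper bound, assume $\rho>0$. Let $p=\log(2L)/\varepsilon\ge1$ and $q=Kp$, and define
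$$\Phi(w)=\sum_{|S|=K}\ \sum_{j\ge0}e^{-2pj}\sum_{y_1,\dots,y_j\in\mathcal V}f(S\cup\{y_1,\dots,y_j\},w)^q .$$
Since $Le^{-p}\le1/2$, this is a finite positive combination of functions $f(S',\cdot)^q$. It is at least $\mathrm{OPT}(w)^q$. By (1) and $(1+j/K)^q\le e^{pj}$,
$$\Phi(\mu)\le L^K\sum_j(Le^{-p})^j\,\mathrm{OPT}(\mu)^q\le(2L)^K\,\mathrm{OPT}(\mu)^q=e^{\varepsilon q}\,\mathrm{OPT}(\mu)^q.$$

Consider one term $f=f(S',w)$. Let $u=1+G/f$ and $\lambda=e^{2/K}$. Bernoulli's inequality gives $u\le\lambda+(\lambda/q)(u/\lambda)^q$. Also $\lambda-1\le(e^2-1)/K$ and $\lambda/q\le e^2/K$. Hence
$$u-1+\frac1K\le\frac8K\big(1+e^{-2p}u^q\big).$$
By (3) and Lemma 2,
$$\mathcal Af(S',\cdot)^q\le8\kappa q^2f^q\Big(u-1+\frac1K\Big)\le\frac{64\kappa q^2}K\Big(f^q+e^{-2p}\sum_yf(S'\cup\{y\},w)^q\Big).$$
The last sum consists of terms on the next level of $\Phi$. Summing over all terms gives $\mathcal A\Phi\le(128\kappa q^2/K)\Phi$.

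The condition $\varepsilon\le1$ implies $\rho\le1/16$, and $2048\kappa\rho q^2/K\le\varepsilon q$. Lemma 1 therefore yields
$$\mathbb E\,\mathrm{OPT}(\bar w)^q\le e^{2\varepsilon q}\,\mathrm{OPT}(\mu)^q.$$
Jensen's and Markov's inequalities give the two claims. $\square$

We record a consequence, which is trivial when $\varepsilon>1$:
$$F^*-\mathrm{OPT}(\mu)\le2\varepsilon F^*.\tag{4}$$

### A.2 Proof of Lemma 1

Fix an edge with $\mu(e)\le1/2$. Let $a=\max\{0,\mu(e)-\rho\}$ and $\nu=\mu(e)-a$. Then $\bar w(e)-a$ lies in $[0,2\rho]$ and has mean $\nu$.

Consider the Feller diffusion $dX_s=\sqrt{X_s/2}\,d\mathsf B_s$, started at $\nu$ and absorbed at $0$. It is a martingale, and it survives to time $T$ with probability $1-e^{-4\nu/T}$ [7]. Stop it upon reaching $4\rho$, which happens with probability at most $\nu/(4\rho)$. At $T=16\rho$, the stopped process satisfies $\mathbb P(X_T>0)\le\nu/(2\rho)$. So for $z\in[0,2\rho]$,
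$$\mathbb E(X_T-z)_+\ge\nu-z\,\mathbb P(X_T>0)\ge\nu\Big(1-\frac z{2\rho}\Big)\ge\mathbb E(\bar w(e)-a-z)_+ .$$
The outer inequality is immediate for all other $z$, and the means agree. Thus, with $W_s(e)=a+X_s$, the variable $W_T(e)$ dominates $\bar w(e)$ in the convex order.

Moreover, $W_s(e)\le3/4$, so $X_s/4\le W_s(e)(1-W_s(e))$. For an edge with $\mu(e)>1/2$, apply the construction to $1-\bar w(e)$ and reflect.

Run these processes independently. They stay in $\Omega$. Replacing one coordinate at a time gives $\mathbb E\Phi(\bar w)\le\mathbb E\Phi(W_T)$. By Itô's formula and $\partial_e^2\Phi\ge0$,
$$\frac d{ds}\mathbb E\Phi(W_s)\le\mathbb E\mathcal A\Phi(W_s)\le c\,\mathbb E\Phi(W_s).$$
Grönwall's inequality finishes the proof. $\square$

### A.3 Proof of Lemma 2

Fix a target node $v$. Starting from $\{v\}$, repeatedly query an unqueried edge that points into the current set, and add its start node if the edge is live. When no such edge remains, the set contains exactly the nodes that reach $v$.

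Let $P_k$ be the probability that $v$ is *not* influenced, given the first $k$ queries. Let $I_e$ indicate that $e$ is queried. On that event, let $P_e$ be the value of $P_k$ just before the query. Let $\Delta_e$ be its next value if $e$ is dead minus its next value if $e$ is live.

Whether $e$ is queried does not depend on $\mathbf w(e)$, and an unqueried edge does not affect $v$. Hence $\partial_ef=\sum_v\mathbb E[I_e\Delta_e]$, where each term refers to the exploration from $v$. The conditional variance of the step that queries $e$ is $w(e)(1-w(e))\Delta_e^2$.

If $e=(u,y)$ is queried, then $y$ reaches $v$. Therefore
$$\sum_v\mathbb E[I_eP_e]\le\sum_v\mathbb P(y\text{ reaches }v,\ S\text{ does not})\le G,\qquad\sum_v\mathbb E[I_e(1-P_e)]\le f.$$
For $\zeta\in[0,1/2]$, define the martingale $H_k=P_k+\zeta(1-P_k)$, and define $H_e$ likewise. By Cauchy–Schwarz, $(\partial_ef)^2\le(G+\zeta f)\sum_v\mathbb E[I_e\Delta_e^2/H_e]$. Summing over edges,
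$$\Gamma(f(S,\cdot))\le\frac{G+\zeta f}{(1-\zeta)^2}\sum_v\mathbb E\sum_k\frac{(H_{k+1}-H_k)^2}{H_k}.\tag{5}$$

*General weights.* Take $\zeta=1/(2K)$. We have $x-1-\log x\ge(x-1)^2/(2\max\{1,x\})$ for $x>0$. With $x=H_{k+1}/H_k$ and $H\le1$, the right side is at least $(H_{k+1}-H_k)^2/(2H_k)$. The expectation in (5) is thus at most
$$2\,\mathbb E\log(H_0/H_{\rm end})\le2(1-P_0)\log(2K).$$
Since $\sum_v(1-P_0)=f$ and $(1-\zeta)^{-2}\le4$, the claim follows.

*Weights at most $3/4$.* Take $\zeta=0$. Then $P_{k+1}\le4P_k$, and $P_e=0$ forces $\Delta_e=0$, so we read $0/0$ as $0$. The second derivative of $x\log x$ is at least $1/(4P_k)$ between $P_k$ and $P_{k+1}$. By Taylor's theorem, the expectation in (5) is at most $-8P_0\log P_0\le8(1-P_0)$. Hence $\Gamma\le8fG$. $\square$

## B Proof of Theorem 2

**Definition 1.** *A function $Y:\{0,1\}^{\mathcal E}\to[0,L^4V]$ is $V$-global if, for every $j\ge0$, we have $\mathbb E_{\mu'}Y\le4^jV$ whenever $\mu'$ arises from $\mu$ by resetting at most $j$ coordinates to $0$ or $1$.*

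**Lemma 3.** *There is a universal $C_1$ with the following property. If $Y$ is $V$-global, $\beta\ge\log_2(4L^2)$ and $\chi_0=C_1\sqrt{\rho\beta\log L}\le1$, then*
$$\mathbb P\big(|\mathbb E_{\bar w}Y-\mathbb E_\mu Y|>\chi_0V\big)\le e^{-\beta}.$$

Fix $U\ge\mu$, a set $S$ of size $K$ and a function $\sigma:\mathcal E\to[-1,1]$. Let $V=\mathrm{OPT}(U)$. With $r$ from (2) and sums over observed edges, define
$$Y=\min\Big\{L,\ \sum_er(e)(U(e)-\mu(e))\Big\},\qquad Z=\sum_e\sigma(e)r(e)(\mathbf w(e)-\mu(e)).$$

**Lemma 4.** *(a) We have $f(S,U)\le f(S,\mu)+2\mathbb E_\mu Y$ and $\mathbb E_\mu Z=0$. For integers $i\ge1$, $\mathbb P_\mu(|Z|>3Li)\le4^{-i}$.*

*(b) The functions $f(S,\cdot)$ and $Y$ are $V$-global. The positive and negative parts of $Z$ are $(13V\log L)$-global, and $Z^2$ is $10LV$-global.*

These lemmas are proved in Sections B.2 and B.3.

### B.1 Main argument

Since $R^{\alpha\gamma}(n)\le nF^*$, we may assume $\chi\le1$. For large $C_0$, we have $26\chi_0\log L\le\chi$.

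**Step 1: means under the true weights.** Let $\mathcal Q$ be the set of lattice points of norm at most $4D\sqrt{dJ}$. Then $\log|\mathcal Q|=O(d\ell)$, so $5n^2|\mathcal Q|^{J+2}\le e^\beta$ for large $C_0$.

Each $\pi\in\mathcal Q^{J+1}$ defines functions $b$ and $U$ as in Algorithm 1. Call $\pi$ *admissible* if $U\ge\mu$. For $v\in\mathcal Q$, let $Z(v)$ be $Z$ with $\sigma(e)=\mathrm{Proj}_{[-1,1]}(x_e^\top v/b(e))$.

Averaging over $S=\texttt{ORACLE}(U)$ preserves Definition 1. Apply Lemma 3 to the five averaged functions of Lemma 4(b), and use Lemma 4(a) and the oracle guarantee. This gives an event $\xi_0$, determined by $\bar w$ and of probability at least $1-1/n$, on which
$$\bar{\mathbb E}Z(v)\le\chi V,\qquad\bar{\mathbb E}Z(v)^2\le20LV,\qquad\alpha\gamma V\le\bar{\mathbb E}f(S,\mathbf w)+2\bar{\mathbb E}Y+3\chi V\tag{6}$$
for all admissible $\pi$ and all $v\in\mathcal Q$. Here $\bar{\mathbb E}$ averages over the oracle and over $\mathbf w$ drawn from $\bar w$.

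**Step 2: the favorable event.** Let $V_t$, $Y_t$ and $Z_t(v)$ be the above quantities in round $t$. Let $I_t$ indicate that $\pi_t$ is admissible and $\hat V_t\in[V_t,2V_t]$. Let $\mathbb E_t$ condition on $\bar w$ and on everything before the oracle call of round $t$.

Imagine drawing an independent oracle output in advance for every $t$ and every admissible $\pi$. The unconditional law of $\mathbf w_t$ is the product law with means $\mu$. By Lemma 4(a) and a union bound, with probability at least $1-1/n$ we have $I_t|Z_t(v)|\le3\beta L$ for all $t$ and $v$.

Fix $v$, and let $X_t=16\beta\eta_tI_t\min\{Z_t(v),3\beta L\}\le1$. On $\xi_0$, the inequality $e^x\le1+x+x^2$ for $x\le1$, together with (6), gives
$$\mathbb E_te^{X_t}\le1+\frac{16\beta}{C_0n}+\frac{5120\beta}{C_0^2n}\le e^{\beta/n}.$$
By Ville's inequality, some partial sum of the $X_t$ exceeds $2\beta$ with probability at most $e^{-\beta}$. So, outside a further event of probability $1/n$,
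$$\sum_{s\le t}\eta_sI_sZ_s(v)\le\frac18\qquad\text{for all }t\le n,\ v\in\mathcal Q.\tag{7}$$

A standard normal variable $N$ satisfies $\mathbb P(|N|<1)\le e^{-1/3}$ and $\mathbb P(|N|>\sqrt J)\le2e^{-J/2}$. Hence, with probability at least $1-2/n$, all samples have $\|z_j\|_2\le2D\sqrt{dJ}$, and for all $t$ and $e$,
$$\|x_e\|_{\mathbf M_{t-1}^{-1}}+\delta\le b_t(e)\le\sqrt J\,\|x_e\|_{\mathbf M_{t-1}^{-1}}+3\delta.\tag{8}$$

Let $\xi$ be the event that $\xi_0$ and all these bounds hold and that all simulation estimates are accurate. Then $\mathbb P(\xi)\ge1-6/n$.

**Step 3: optimism.** We show by induction that $\|\bar\theta_t-\theta^*\|_{\mathbf M_t}\le1$ on $\xi$. This holds at $t=0$.

Suppose it holds before $t$, and let $s\le t$. Then $\|\bar\theta_{s-1}\|_2\le3D$, and (8) gives $\mu\le U_s\le\mu+2b_s$. Hence $I_s=1$.

For any $v$ with $\|v\|_{\mathbf M_t}\le1$, the update rule gives
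$$v^\top\mathbf M_t(\bar\theta_t-\theta^*)=-v^\top\mathbf M_0\theta^*+\sum_{s\le t}\eta_s\sum_e\hat r_s(e)\frac{x_e^\top v}{b_s(e)}(\mathbf w_s(e)-\mu(e)).$$
The first term is at most $1/2$. Also $\|v\|_2\le2D$, and $|x_e^\top v|\le b_s(e)$ because $\mathbf M_t\succeq\mathbf M_{s-1}$.

Replace $\hat r_s$ by $r_s$, and then replace $v$ by its nearest point $v'\in\mathcal Q$, projecting the ratio to $[-1,1]$. The inner sum becomes $Z_s(v')$. Each replacement changes it by at most $L|\mathcal E|\delta\le1/n$. By (7), the display is at most $1/2+1/8+2\max_s\eta_s\le1$. Maximizing over $v$ completes the induction.

**Step 4: the determinant bound.** On $\xi$, (8) gives $J\|x_e\|^2_{\mathbf M_{t-1}^{-1}}\ge b_t(e)(b_t(e)-6\delta)$. Using $b_t\ge(U_t-\mu)/2$,
$$\frac{\det\mathbf M_t}{\det\mathbf M_{t-1}}\ge1+\sum_ea_t(e)\|x_e\|^2_{\mathbf M_{t-1}^{-1}}\ge1+\frac{\eta_t}{2J}\Big(Y_t-\frac{13}n\Big)_+ .$$
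Since $a_t(e)\le1/\delta$, we also have $\log(\det\mathbf M_n/\det\mathbf M_0)\le d\log(1+4D^2nL^2/\delta)=O(d\ell)$.

Now $\eta_tY_t\le1$, and $\log(1+x)\ge x/2$ on $[0,1]$. So $\sum_t\eta_tY_t\le Cd\ell^2$ on $\xi$. Including the complement of $\xi$,
$$\mathbb E\sum_tI_t\eta_tY_t\le Cd\ell^2.\tag{9}$$

**Step 5: regret.** Put $F_0=\mathrm{OPT}(\mu)$. Suppose that $\xi_0$ holds and $I_t=1$, so that $F_0\le V_t$. The function $V\eta(V)$ is nondecreasing, hence $F_0\eta(F_0)\le2V_t\eta_t$. Multiplying the last inequality of (6) by $F_0/V_t\le1$ gives
$$\alpha\gamma F_0-\mathbb E_tf(S_t,\bar w)\le\frac{4\eta_t\,\mathbb E_tY_t}{\eta(F_0)}+3\chi F_0.$$
Otherwise the left side is at most $F_0$, and this case has probability at most $6/n$. Summing over $t$ and using (9) and (4),
$$R^{\alpha\gamma}(n)\le2\varepsilon F^*n+\frac{Cd\ell^2}{\alpha\gamma\,\eta(F_0)}\le\frac C{\alpha\gamma}\Big(d^{3/2}\ell^{9/2}\sqrt\rho\,F^*n+d^{3/2}\ell^3\sqrt{LF^*n}+d^3\ell^6L\Big).$$
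The last term is absorbed by the second, because $R^{\alpha\gamma}(n)\le nF^*$ and $\min\{nF^*,d^3\ell^6L\}\le d^{3/2}\ell^3\sqrt{LF^*n}$. $\square$

### B.2 Proof of Lemma 3

Assume $\rho>0$. Let $h(w)=1+(\mathbb E_wY-\mathbb E_\mu Y)/(2V)$. This function is multilinear, takes values in $[1/2,L^4]$, and has $h(\mu)=1$.

Define $h_s$ for finite sequences $s$ over $\mathcal E\times\{0,1\}$ as follows. Set $h_\emptyset=h$, and let $h_{s,(e,i)}(w)$ be $h_s$ evaluated with $w(e)$ reset to $i$. By Definition 1, $h_s(\mu)\le4^{|s|}$. Put $h_s^+=\max_{e,i}h_{s,(e,i)}\ge h_s$. We claim that
$$\Gamma(h_s)\le10\,h_sh_s^+\log L.\tag{10}$$

To see this, fix $w$ and tilt the product law of $\mathbf w$ by the density $h_s(\mathbf w)/h_s(w)\le L^5$. The relative entropy is at most $5\log L$. It is at least the sum of the relative entropies of the marginals, since the reference law is a product.

The marginal density at $e$ is $u=h_{s,(e,\mathbf w(e))}(w)/h_s(w)\le h_s^+/h_s$. Its relative entropy satisfies
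$$\mathbb E_w[u\log u-u+1]\ge\frac{h_s}{2h_s^+}\,\mathbb E_w(u-1)^2=\frac{w(e)(1-w(e))(\partial_eh_s)^2}{2h_sh_s^+}.$$
Summing over $e$ proves (10).

Let $q=\sqrt{\beta/(\rho\log L)}\ge\beta$ and $\Phi=h^{-q}+\sum_s8^{-q|s|}h_s^q$. The series converges, and $\Phi(\mu)\le1+\sum_j(2|\mathcal E|2^{-q})^j\le3$. By (3) and (10),
$$\mathcal Ah_s^q\le80q^2\log L\,\big(h_s^q+(h_s^+/8)^q\big),$$
$$\mathcal Ah^{-q}\le40q^2\log L\cdot h^{-q}h^+\le640q^2\log L\,\big(h^{-q}+(h^+/8)^q\big).$$
The last step is immediate if $h^+\le16$. Otherwise it follows from $h^{-q}\le2^q$ and $h^+\le16(h^+/16)^q$.

Thus $\mathcal A\Phi\le800q^2\log L\cdot\Phi$. Lemma 1 gives $\mathbb E[h(\bar w)^q+h(\bar w)^{-q}]\le3e^{12800\beta}$. By Markov's inequality, with probability at least $1-e^{-\beta}$,
$$|\log h(\bar w)|\le12803\,\beta/q=12803\sqrt{\rho\beta\log L}.$$
With $C_1=4\cdot12803$, this implies $2|h(\bar w)-1|\le\chi_0$. $\square$

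### B.3 Proof of Lemma 4

We first show that $0\le r(e_k)\le V$. Let $e_k=(u,y)$. Any node gained by making $e_k$ live is reached from $y$ along a path that avoids the nodes influenced without $e_k$. The edges $e_1,\dots,e_k$ all start at such nodes, so this path uses only edges that still have weight $U$. Thus $r(e_k)\le f(\{y\},U)\le V$.

Let $g_k=f(S,U^k)\in[0,L]$. Then $g_0=f(S,U)$, $g_m=f(S,\mathbf w)$, and
$$g_k-g_{k-1}=r(e_k)(\mathbf w(e_k)-U(e_k)).$$

We use the following fact. For a supermartingale $g$ in $[0,A]$, the expected sum of its conditional variances is at most $A^2-(A-g_0)^2\le\min\{A^2,2Ag_0\}$. Indeed, at each step $(A-g_k)^2$ grows in conditional mean by at least the conditional variance.

**Part (a).** Let $\Sigma_k=\sum_{i\le k}r(e_i)(U(e_i)-\mu(e_i))$, which is predictable and nondecreasing. Under $\mu$, the process $g_k+\Sigma_k$ is a martingale. The last index $\tau\le m$ with $\Sigma_\tau\le L$ is a stopping time, so
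$$f(S,U)-f(S,\mu)=\mathbb E_\mu\Sigma_\tau+\mathbb E_\mu[g_\tau-g_m]\le\mathbb E_\mu Y+L\,\mathbb P_\mu(\tau<m)\le2\mathbb E_\mu Y.$$

The partial sums of $Z$ form a martingale whose conditional variances are at most those of $g$. In particular, $\mathbb E_\mu Z=0$. From any stopping time, its expected remaining variance is at most $L^2$. By Kolmogorov's inequality, it then moves by more than $2L$ with probability at most $1/4$. Each such move has size at most $3L$, so $|Z|>3Li$ requires $i$ successive moves. This proves the tail bound.

**Part (b).** Work under $\mu'$, with at most $j$ reset edges. Define
$$\tilde g_k=g_k+V\cdot\big(j-\#\{\text{reset edges among }e_1,\dots,e_k\}\big).$$
This is a nonnegative supermartingale with upward steps at most $V$, and $\tilde g_0\le V':=(1+j)V$. Hence $\mathbb E_{\mu'}f(S,\mathbf w)\le V'$. Its expected total downward drift is also at most $V'$. Reset edges contribute at most $jV$ to $Y$, so $\mathbb E_{\mu'}Y\le(1+2j)V$.

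Let $Z'$ be the part of $Z$ on edges that are not reset. It is a martingale whose conditional variances are at most those of $\tilde g$, and $|Z-Z'|\le jV$.

For $\lambda\ge V'$, stop when $\tilde g$ exceeds $\lambda$. This happens with probability at most $V'/\lambda$. The stopped process lies in $[0,2\lambda]$, so the stopped $Z'$ has second moment at most $4\lambda V'$. Therefore $\mathbb P_{\mu'}(|Z'|>\lambda)\le5V'/\lambda$. Integrating up to the deterministic bound $L^2V$ gives
$$\mathbb E_{\mu'}|Z|\le V'(2+10\log L)\le13(1+j)V\log L.$$
For $\lambda=(1+j)L$ no stopping occurs, so
$$\mathbb E_{\mu'}Z^2\le8(1+j)^2LV+2j^2V^2\le10(1+j)^2LV.$$
Finally, $1+2j\le(1+j)^2\le4^j$. The range conditions follow from $f,Y\le L$ and $|Z|\le L^2V$. $\square$

## C Proof of Theorem 3

**Stability.** Integration by parts shows that $X\sim\mathrm{Beta}(\mu/\rho,(1-\mu)/\rho)$ satisfies $\mathbb E[(X-\mu)\psi(X)]=\rho\,\mathbb E[X(1-X)\psi'(X)]$ for smooth $\psi$.

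Let $w^s=\mu+s(\bar w-\mu)$. By concavity, $s\bar w(1-\bar w)\le w^s(1-w^s)$ coordinatewise. For smooth $\Phi$ that is convex in each coordinate, this gives
$$\frac d{ds}\mathbb E\Phi(w^s)\le\rho\,\mathbb E\mathcal A\Phi(w^s).$$
So the conclusion of Lemma 1 holds with $\Omega=[0,1]^{\mathcal E}$, and Section A.1 yields (4) with $\kappa=\log(2K)$.

**Algorithm.** Suppose that before round $t$, edge $e$ was observed $T_e$ times and was live $T_e^+$ times. The likelihood factorizes over edges, so the posterior is a product of Beta laws. Given the history, $\mathbf w_t$ therefore has independent coordinates with means
$$\mu_t(e)=\frac{\mu(e)+\rho T_e^+}{1+\rho T_e}=x_{t,e}^\top(\theta^*,1),\qquad x_{t,e}=\frac{(x_e,\ \rho T_e^+)}{1+\rho T_e}.$$
These features are known and have norm at most $1$. Run Algorithm 1 with them, using dimension $d+1$, norm bound $2D$ and $\chi=0$.

**Regret.** In Section B.1, replace $\mu$ and $x_e$ in round $t$ by $\mu_t$ and $x_{t,e}$, and remove $\bar w$ from the conditioning in $\mathbb E_t$. Lemma 4, applied conditionally with means $\mu_t$, gives (6) for $\mathbb E_t$ with $\chi=0$ whenever $I_t=1$. It also gives the tail bound in Step 2. The rest of Step 2 and Steps 3 and 4 use each feature vector only within its own round, so (9) holds.

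When $I_t=1$, we have $\mathrm{OPT}(\mu_t)\le V_t$ and $\eta_t\ge\eta(2L)$. Hence
$$\alpha\gamma\,\mathrm{OPT}(\mu_t)-\mathbb E_tf(S_t,\mathbf w_t)\le2\eta_t\,\mathbb E_tY_t/\eta(2L).$$
For fixed $S$, $\mathbb Ef(S,\mu_t)=\mathbb Ef(S,\bar w)=f(S,\mu)$, so $\mathbb E\,\mathrm{OPT}(\mu_t)\ge\mathrm{OPT}(\mu)$. Summing as in Step 5,
$$R^{\alpha\gamma}(n)\le2\varepsilon F^*n+\frac C{\alpha\gamma}\big(d^{3/2}\ell^3L\sqrt n+d^3\ell^6L\big).$$
The trivial bound $nL$ absorbs the last term. $\square$

## D Proof of Theorem 4

**Part (a).** Direct each star outward. Let $\mu\equiv\rho$, and draw $\bar w(e)$ uniformly from $\{0,2\rho\}$. Then $\mathrm{OPT}(\mu)=2K$. The center of star $i$ has spread $2+X_i\in[1,3]$, where $X_i$ is $\rho$ times a sum of $k$ independent signs.

Each $X_i$ is sub-Gaussian with variance proxy $\rho$. In the stated range of $m$, the standard lower bound for maxima of random walks [8] gives $\mathbb E\max_{i\le m}X_i\ge c_1\sqrt{\rho\log m}$ for a universal $c_1>0$. Splitting the stars into $K$ groups of $m$ yields
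$$F^*\ge2K+c_1K\sqrt{\rho\log m}.$$

The agent learns nothing about a star before choosing its center. List the chosen centers in order of first use, and pad the list to length $nK$. Their values $X_i$ are independent and have the original law. A leaf contributes at most $1$, which is no more than any center. So each round's spread is at most the sum of the $K$ largest spreads on the list. By the sub-Gaussian maximal inequality over $\binom{nK}K$ subsets, its mean is at most
$$2K+K\sqrt{2\rho\log(en)}\le2K+2K\sqrt{c_0\rho\log m}.$$
Since $F^*\le3K$, both claims follow for small $c_0$.

In the Beta model, replace each star by one edge with $\mu=1/2$, and let $X_i=\bar w(e_i)-1/2$. Then $2X_i$ is distributed as one coordinate of a uniform unit vector in $\mathbb R^{k+1}$. It is sub-Gaussian with variance proxy at most $\rho$. Its density on $[0,1/2]$ is at least a constant times $\sqrt k\,e^{-ku^2}$, which gives the same lower bound on the expected maximum. The argument applies with baseline $3/2$ in place of $2$.

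**Part (b).** Take $4n$ disjoint directed paths with $4k$ nodes each, and let $\mu\equiv1-\rho$. Set $\bar w=1$ on one uniformly random path and $\bar w=\mu$ elsewhere. Then $F^*=4k$, while a source on any other path has spread at most $1/\rho=k$.

The agent touches the special path with probability at most $1/4$. Its mean spread per round is thus at most $2k$. Some fixed location of that path gives the claim.

**Part (c).** Let $\theta^*=(1,\rho)$, and use three groups of edges:

- Edges $(a,u)$, $(b,u)$ and $(b,b')$ have feature $(1,0)$ and probability $1$.
- Edge $(u,u')$ has feature $(0,1)$ and a probability drawn uniformly from $\{0,2\rho\}$.
- Node $a$ has edges to $256k^2$ leaves, each with feature $(0,\rho/64)$ and no residual.

The spreads of $a$ and $b$ are $6+\bar w(u,u')$ and $3+\bar w(u,u')$, so $F^*\le7$.

The Gram matrix of `IMLinUCB` stays diagonal, and its upper confidence bounds on the first group always equal $1$. It therefore plays $a$ or $b$, and observes $(u,u')$ in every round. So the second diagonal entry of the matrix used in round $t$ is at least $t$.

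Condition on $\bar w(u,u')=0$. On average at most four live leaf edges are observed per round, so the nonnegative estimate of $\theta_2^*$ has mean at most $\rho/16$. It is thus at most $\rho/8$ with probability at least $1/2$. For $t>64c^2/\rho^2$, the confidence radius of this coordinate is below $\rho/8$. The upper confidence bounds of the leaf edges then sum to less than $1$, and the oracle picks $b$.

This happens with overall probability at least $1/4$. The expected regret of the round is therefore at least $3/4\ge F^*/10$. $\square$
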